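# Inferring Causality from Time Series with Arbitrary Mechanisms: an Exact Graphical Criterion and Dimension-Free Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-parametric causal inference for time series is meant to work whatever the form of the causal mechanisms. We determine exactly when it can. We consider fully observed stationary structural causal models in which each variable has a regular conditional density but depends on its parents in an arbitrary measurable way. We show that such models cannot be told apart from hidden-variable models in which every variable has an unobserved twin acting on its children. This yields a necessary and sufficient graphical criterion. If a candidate edge has no finite obstruction, called a hedge, it admits a test that is valid at every sample size and consistent against every alternative. If it has a hedge, its presence cannot be estimated consistently. A parallel criterion decides which causal effects admit valid confidence intervals that shrink. Without further prior knowledge, the graph is recoverable if and only if the series is of first order and has no concurrent effects. In that case an explicit test attains the parametric rate in every dimension when the noise has Hölder exponent $s>1/2$. For smaller $s$ it attains the minimax rate $n^{-2s/(2s+1)}$ up to logarithms.

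## 1 Introduction

Causal graphs are inferred from time series in neuroscience, economics and the earth sciences. In neural connectomics the graph records which neurons influence which others. The form of these influences is rarely known, which has motivated methods based on conditional independence [1–3].

Biswas, Sripada and Mukherjee [1] study a stationary Markovian structural causal model (SCM) with arbitrary mechanisms. They argue that fast recordings exclude concurrent effects, and that this should make inference more effective. Their CITS algorithm is consistent once its threshold lies below the smallest non-zero conditional dependence of the true law. That number is unknown. Their result therefore leaves open whether one procedure works for all mechanisms, whether false edges can be controlled, and what the absence of concurrent effects gains statistically.

There is reason for pessimism. Shah and Peters [4] proved that a test of conditional independence which is valid for all continuous distributions has no power against any alternative. Robins and Ritov [5] found a similar obstruction for causal effects. The usual response is to assume that the relevant regressions are smooth or can be learned quickly. Section 4.1 reviews this work.

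In this paper we leave the dependence on the parents unrestricted and assume regularity only of the noise. The difficulty then depends on the graph of candidate edges, and we characterize it completely. Theorem 2.1 identifies the laws that can never be distinguished from a given graph. Theorem 2.2 gives the criterion for edges, and Theorem 4.2 gives the criterion for causal effects. Corollary 2.1 shows that excluding concurrent effects turns an impossible problem into a solvable one at Markov order one, and does not do so at any higher order. Theorem 4.1 gives the minimax rate at order one.

## 2 Results

### 2.1 Time series structural causal model

Fix the number of components $p\ge2$ and the order $\tau\ge1$. A *node* is a pair $(v,t)$ with $v\in\{1,\dots,p\}$ and $t\in\mathbb Z$. Nodes are ordered by time and then by component. A *graph* is a set of edges $(u,t-j)\to(v,t)$ that is invariant under time shifts, where $0\le j\le\tau$, and $u<v$ if $j=0$. Edges with $j=0$ are *concurrent*. We identify an edge with all its time shifts.

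Let $K$ be the graph of candidate edges. An SCM on $K$ is

$$X_{v,t}=f_v(X_{\mathrm{pa}(v,t)},\epsilon_{v,t}),\tag{1}$$

with independent noise variables whose laws do not depend on $t$. We describe it by its *mechanisms* $q_v(y\mid x)$, the conditional densities of $X_{v,t}$ given $X_{\mathrm{pa}(v,t)}=x$. Fix known constants $\kappa>1$ and $0<s\le1$.

**Assumption 1.** For all $v$ and $x$, the function $q_v(\cdot\mid x)$ belongs to the set $\mathcal Q$ of probability densities $q$ on $[0,1]$ with

$$\kappa^{-1}\le q\le\kappa,\qquad |q(y)-q(y')|\le\kappa|y-y'|^s .$$

The dependence on $x$ is only required to be measurable. An example is any bounded measurable function of the parents plus logistic noise, after each variable is transformed by the logistic distribution function. Faithfulness is not assumed.

Write $\mathcal M(K)$ for this class. Each $M\in\mathcal M(K)$ has a unique stationary law $P_M$, and we observe $\mathbf X_1,\dots,\mathbf X_n$ from it. Independent samples from a finite DAG are the special case in which all edges are concurrent.

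An edge $e$ into $v$ is *absent* from $M$ if $q_v$ agrees almost everywhere with a function that ignores the corresponding argument. In that case we regard $M$ as a member of $\mathcal M(K-e)$. Otherwise $e$ is *present*. The present edges form the DAG of $M$. As in [1], its *rolled graph* has $u\to v$ whenever some present edge leads from component $u$ to component $v$.

### 2.2 Model properties governing causal inference

The far decimal digits of a variable with a regular conditional density are nearly uniform and nearly independent of the past. An irregular mechanism can read these digits in a way that a finite sample does not reveal. They then behave like a hidden common cause of the variable's children.

**Definition 2.1.** A *twin model* on a graph $H$ attaches to every node $w$ an unobserved variable $U_w$, its twin. The twins are uniform on $[0,1]$ and independent of each other and of the noise. The mechanism of a node is a measurable $\mathcal Q$-valued function of the pairs $(X_w,U_w)$, where $w$ runs over its parents in $H$. Mechanisms do not change over time. The *law* of the twin model is the stationary law of $\mathbf X$.

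**Theorem 2.1.** *Let $H$ be any graph.*

1. *The weak closure of $\{P_M:M\in\mathcal M(H)\}$ is exactly the set of laws of twin models on $H$.*
2. *If $P$ is such a law, then for every $n$ and every test $\varphi(\mathbf X_1,\dots,\mathbf X_n)\in[0,1]$,*
$$\mathbb E_P\,\varphi\le\sup_{M\in\mathcal M(H)}\mathbb E_M\,\varphi .$$

The proof is in Appendix A.2.

### 2.3 Inference from data

#### 2.3.1 Oracle version: which edges twins can imitate

Two distinct nodes are *siblings* in $H$ if they have a common parent in $H$. A set of nodes is *linked* if the sibling relation restricted to it is connected. The common parents need not belong to the set.

**Definition 2.2.** Let $e$ be an edge of $K$, represented by $a\to b$, and let $H=K-e$. A *hedge for $e$* is a finite set $F\ni b$, linked in $H$, such that

1. every node of $F\setminus\{a,b\}$ has an $H$-child in $F$;
2. either $a\in F$, or $a$ has an $H$-child in $F$.

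The name is borrowed from Shpitser and Pearl [6].

**Lemma 2.1.** *The edge $e$ has a hedge if and only if some $M\in\mathcal M(K)$ in which $e$ is present has the same law as a twin model on $K-e$.*

The proof is in Appendix A.3.

#### 2.3.2 Sample version: which edges can be tested

Choose continuous functions $g_i(\mathbf X_1,\dots,\mathbf X_i)$, $i\ge1$, that are dense among the continuous functions of finitely many time points bounded by one. Then

$$d(P,P')=\sum_i2^{-i}|Pg_i-P'g_i|$$

metrizes weak convergence of stationary laws. Let $\hat P_ng_i$ be the average of the observed time shifts of $g_i$ if $i\le n/2$, and zero otherwise. Appendix A.1 shows that

$$\mathbb E_M\,d(\hat P_n,P_M)\le C_0/\sqrt n,\tag{2}$$

where $C_0$ depends only on $p,\tau,\kappa$. Reject the graph $H$ when

$$\inf_{M\in\mathcal M(H)}d(\hat P_n,P_M)\ge \frac{C_0}{\alpha\sqrt n}.\tag{3}$$

By Markov's inequality this test has level $\alpha$ for every $n$. By (2) and Theorem 2.1, its power tends to one under every model whose law is not that of a twin model on $H$. This remains true with $\alpha=n^{-1/4}$. Against all other models, no valid test has power above its level.

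**Theorem 2.2.** *For every graph $K$ and edge $e$ of $K$, the following are equivalent.*

1. *The edge $e$ has no hedge.*
2. *For every $\alpha\in(0,1)$ there are tests of level $\alpha$ over $\mathcal M(K-e)$, for every $n$, whose power tends to one under every $M\in\mathcal M(K)$ in which $e$ is present.*
3. *There is a sequence of decisions on the presence of $e$ whose error probability tends to zero under each $M\in\mathcal M(K)$.*

*If $e$ has a hedge, there is a model with infinitely differentiable mechanisms, whose only present edge is $e$, against which every test of level $\alpha$ has power at most $\alpha$ at every sample size.*

The proof is in Appendix A.4. Statement 3 asks for no uniformity over $M$.

### 2.4 Comparison across model classes

In the following examples each letter is a node in a separate component, and $e$ is $a\to b$.

| Other candidate edges | Hedge | Is $e$ testable? |
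|---|---|---|
| $w\to a$, $w\to b$ | $\{a,b\}$ | No |
| $w\to a$, $w\to c\to b$ | none | Yes |
| $a\to c\to b$ | none | Yes |
| $a\to c\to b$, $w\to c$, $w\to b$ | $\{c,b\}$ | No |
| $a\to c\to c'\to b$, $w\to c$, $w\to b$ | none | Yes |

The first row is the setting of Shah and Peters. The second shows that one noisy variable on the confounding path removes the obstruction. In the last row no set of observed nodes d-separates $a$ from $b$ once the twins are added. The edge is nevertheless testable, through a constraint of the kind found by Verma and Pearl [7] for hidden-variable models.

**Corollary 2.1.** *If $K$ contains only edges of lag one, the DAG and the rolled graph can be estimated consistently over $\mathcal M(K)$. Neither can be estimated consistently if $K$ contains all edges of lags one and two, or all edges of lag one and some concurrent edge.*

*Proof.* In the first case siblings are simultaneous. A linked set containing $b$ then lies in one time slice, so it contains neither $a$ nor any edge. Condition 1 of Definition 2.2 forces $F=\{b\}$, and condition 2 fails. Apply Theorem 2.2 to each edge.

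In the other cases take $a=(u,-j)$ and $b=(v,0)$ with $u\ne v$, where $j=1$ or $j=0$ respectively. Let $w=(v,-j-1)$. Restrict attention to the graph generated by $w\to a$, $w\to b$ and $a\to b$. There $\{a,b\}$ is a hedge, and the rolled graph has $u\to v$ exactly when $a\to b$ is present. ∎

### 2.5 Application to neural connectomics

Transmission delays make high Markov orders natural in fast neural recordings. Long delays alone are harmless, even when they are unknown.

**Corollary 2.2.** *Consider all models under Assumption 1 in which each component acts on all its targets, itself included, at a single unknown lag in $\{1,\dots,\tau\}$. The lag may differ between components. The DAG can be estimated consistently over this class.*

*Proof.* Let $H$ be one of the finitely many graphs of this kind. In a twin model on $H$, the twins read at time $t$ are read at no other time, so they are independent of the observed past. The conditional density of $X_{v,t}$ given that past therefore depends only on its parents in $H$. Hence, if the true law is that of a twin model on $H$, then $H$ contains the true DAG. Apply (3) to every $H$ with $\alpha=n^{-1/4}$ and intersect the accepted graphs. With probability tending to one, the true DAG is accepted and every accepted graph contains it. ∎

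## 3 Discussion

With regular noise, leaving the mechanisms unrestricted has the same statistical cost as adding one hidden variable for each observed one. Questions about valid tests thereby become questions about identification, and they have graphical answers.

The Discussion of [1] argues that a hidden common cause cannot create a false lagged edge in a first-order model without concurrent effects, because its children are simultaneous. That argument does not cover hidden components with dynamics of their own. It does apply to twins, and it was the starting point of this work.

The results have limits. All components are observed, and the noise constants are known. The test (3) is not claimed to be computationally efficient, and we give no rate for it. The test of Section 4.2 is explicit, but its constants grow with $p$. The counterexamples are not claimed to be faithful.

## 4 Methods

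### 4.1 Valid non-parametric causal inference: review

Valid conditional independence tests are known under smoothness of conditional laws [8, 9], a known or accurately estimated conditional law [10], or convergence rates for regressions [4]. Shi and Shah [11] develop a regression-based test for time series. Dembo and Peres [12] relate consistent testing to the weak topology. Boeken et al. [13] apply such criteria to conditional independence, and obtain an impossibility result as well as tests under equicontinuity. The test (3) is a standard device of this kind. Our contribution is to identify the closure for every graph and to decide when it contains alternatives.

Hiding information in the digits of a variable is the idea of [4, 5]. Our converse uses the representation of exchangeable arrays [14], as in the theory of graph limits [15]. The two pruning steps in Appendix A.3 are those of Tian and Pearl [16]. Definition 2.2 adapts the densely connected pairs of [17]. Our counterexamples are smooth, time-invariant versions of the parity constructions in [6, 18]. These works assume that hidden variables are present, as does the work of Jahn, Karnik and Schulman [19] on identification in time series graphs.

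The statistic below is a density-weighted contrast in the style of [20], computed with a sparse-grid kernel [21]. The lower bound uses the mixture method of Robins et al. [22].

### 4.2 Mathematical guarantee in the first-order case

Let $K$ consist of all edges of lag one. The upper bound holds under a weaker assumption, which covers any bounded measurable function of the parents plus Gaussian noise.

**Assumption 1\*.** Each $q_v(\cdot\mid x)$ is a density on $\mathbb R$ bounded by $\kappa$. It is $s$-Hölder with constant $\kappa$ on each interval $[j,j+1)$, $j\in\mathbb Z$. All these densities dominate one non-negative function of integral $\kappa^{-1}$.

For the edge $e$ from $u$ to $v$, put

$$O_t=(A_t,Z_t,Y_t)=\big(X_{u,t},\,(X_{r,t})_{r\ne u},\,X_{v,t+1}\big).$$

Let $\pi(a,z)$ be the stationary density of $(A_t,Z_t)$. For $\xi\in\mathbb R^{p+1}$, let $\chi_\xi$ be the indicator of $\{(a,z,y)\le\xi\}$. Define

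$$\psi(\xi)=\mathbb E\int\{\chi_\xi(A,Z,Y)-\chi_\xi(a',Z,Y)\}\,\pi(a',Z)\,da',\qquad \Delta=\|\psi\|,$$

where the norm is that of $L^2$ of the standard Gaussian measure. The function $\psi$ is the distribution function of the signed density

$$\pi(z)\{P(a,z,y)-\pi(a\mid z)P(z,y)\}.$$

Thus $\Delta=0$ exactly when $Y$ and $A$ are independent given $Z$. Under Assumption 1, this is exactly when $e$ is absent.

For $j\ge0$, let $h_j(z,z')=2^j$ if $z,z'\in\mathbb R$ lie in the same dyadic interval of length $2^{-j}$, and zero otherwise. Let $h_{-1}=0$. With $J=\lfloor 2\log_2n/(2s+1)\rfloor$, set

$$k_J(z,z')=\sum_{j_1+\dots+j_{p-1}\le J}\ \prod_{i=1}^{p-1}(h_{j_i}-h_{j_i-1})(z_i,z_i'),$$

$$G_\xi(O,O')=k_J(Z,Z')\{\chi_\xi(A,Z,Y)-\chi_\xi(A',Z,Y)\}.$$

Let $\hat\psi(\xi)$ be the average of $G_\xi(O_t,O_{t'})$ over $t$ in the first third and $t'$ in the last third of $\{1,\dots,n-1\}$. Put $\hat\Delta=\|\hat\psi\|$. No mechanism is estimated.

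**Theorem 4.1.** *Let $n\ge4$ and $r_n=n^{-1/2}+n^{-2s/(2s+1)}(\log n)^{p-2}$. There are constants $C_1,c_1>0$, depending only on $p,\kappa,s$, with the following properties.*

1. *Under Assumption 1\*, $\mathbb E(\hat\Delta-\Delta)^2\le C_1^2r_n^2$. Hence rejecting when $\hat\Delta>C_1r_n/\sqrt\alpha$ has level $\alpha$, and has power at least $1-\alpha$ whenever $\Delta\ge2C_1r_n/\sqrt\alpha$.*
2. *Let $p\ge3$ and $u\neq v$. Even under Assumption 1, for every test of $\Delta=0$ against*
$$\Delta\ge c_1\,n^{-\min\{1/2,\;2s/(2s+1)\}},$$
*the two worst-case error probabilities sum to at least $1/2$.*

The proof is in Appendix A.5. The exponent does not depend on $p$. Without concurrent effects, $\pi$ is a mixture of products of regular univariate densities, however irregular the mechanisms are.

### 4.3 Edge weights and causal effects

In [1] edges are weighted by linear regression coefficients. For arbitrary mechanisms we use interventions instead. Return to a general $K$ under Assumption 1, and let $T$ and $R$ be disjoint finite sets of nodes. Starting from the stationary past, replace the mechanisms at the nodes of $T$, and only there, by the uniform density. Write $\mathbb E^T_M$ for the resulting expectation. For continuous $g$, define the causal effect

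$$\theta_g(M)=\mathbb E_M^T\,g(X_T,X_R).$$

Let $D$ be the set of nodes with a directed path to $R$ that contains no node of $T$. In particular $R\subseteq D$. A *hedge for $(T,R)$* is a pair of finite non-empty sets $F'\subseteq F$, both linked in $K$, such that $F'\subseteq D$, $F$ meets $T$, and every node of $F\setminus F'$ has a child in $F$. This is the hedge of [6], with siblings treated as confounded pairs.

**Theorem 4.2.** *Fix $\alpha\in(0,1/2)$.*

1. *If $(T,R)$ has no hedge, every $\theta_g$ has confidence intervals with coverage at least $1-\alpha$ over $\mathcal M(K)$, for every $n$, whose length tends to zero in probability under each model.*
2. *If $(T,R)$ has a hedge, there are $g$, $M$ and $c_2>0$ such that, for every $n$, every interval with this coverage has length at least $c_2$ with $P_M$-probability at least $1-2\alpha$.*

The proof is in Appendix A.6. In a first-order model without concurrent effects, linked sets contain no edges. Part 1 then applies to every effect at every horizon.

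## A Proofs of the Main Results

Constants $C<\infty$ and $\rho<1$ depend only on $p,\tau,\kappa,s$ and may change between lines.

### A.1 Finite windows

In any model or twin model, each time slice has conditional density at least $\kappa^{-p}$ given the past. Two copies with different histories can therefore be coupled to agree on $\tau$ consecutive slices with probability at least $\kappa^{-p\tau}$. They agree from then on. This gives:

> **(Mixing)** The laws of the process from $\ell$ steps onward, under any two initial histories, differ by at most $C\rho^\ell$ in total variation.

The same holds under interventions and under Assumption 1\*. It gives existence and uniqueness of the stationary law. It also bounds the covariance of two shifts of $g_i$ at distance $j$ by $C\min(1,\rho^{j-i})$. Hence $\mathbb E|\hat P_ng_i-Pg_i|\le C\sqrt{i/n}$, and (2) follows.

A *window* $W$ is the set of nodes with times in $[-L,t_1]$. Let $W_0$ be the $\tau$ slices before it. For a twin model with mechanisms $\tilde q$ and for $S\subseteq W$, put

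$$Q_S(x)=\mathbb E_U\prod_{c\in S}\tilde q_c\big(x_c\mid x_{\mathrm{pa}(c)},U_{\mathrm{pa}(c)}\big).$$

An ordinary model is a twin model that ignores $U$. If all variables and twins on $W_0$ start independent and uniform, then $Q_W$ is the density of $X$ on $W_0\cup W$. Under the intervention on $T$ the density is $Q_{W\setminus T}$. By (Mixing), on any fixed finite set of nodes these laws converge to their stationary counterparts as $L\to\infty$. The convergence is in total variation and is uniform over models.

### A.2 Proof of Theorem 2.1

The theorem follows from the next two lemmas with $T=\emptyset$. In both, $T$ is any finite set of nodes and $g$ is any continuous function of finitely many observed variables.

**Lemma A.1.** *For each twin model $\tilde M$ on $H$ there are random models $M_m\in\mathcal M(H)$ such that, as $m\to\infty$:*

- *for each $n$, the averaged law of $(\mathbf X_1,\dots,\mathbf X_n)$ under $M_m$ converges in total variation to its law under $\tilde M$;*
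- *$\mathbb E^T_{M_m}g\to\mathbb E^T_{\tilde M}g$ in probability.*

*Proof.* Cut $[0,1]$ into $m$ equal cells, and attach an independent uniform label to each cell. Define $M_m$ by replacing every $U_w$ with the label of the cell containing $X_w$.

Fix a window and $S\subseteq W$. If the coordinates of $x$ lie in distinct cells, their labels are independent, so $\mathbb E\,Q_S^{M_m}(x)=Q_S^{\tilde M}(x)$. If the coordinates of $x$ and $x'$ together lie in distinct cells, then also

$$\mathbb E\,Q^{M_m}_S(x)Q^{M_m}_S(x')=Q^{\tilde M}_S(x)Q^{\tilde M}_S(x').$$

The exceptional sets have measure $O(1/m)$, and each $Q_S$ is at most $\kappa^{|W|}$. So the averaged density converges in $L^1$, and the variance of $\int g\,Q_S^{M_m}$ tends to zero. Now let $L\to\infty$, using the uniformity in A.1. ∎

For the converse we use the Aldous–Hoover–Kallenberg theorem [14, Theorem 7.22 and Lemma 7.35]. Consider an array with values in a Borel space, indexed by the tuples of distinct positive integers of bounded length. Suppose its law is invariant under permutations of the integers, and its restrictions to disjoint sets of integers are independent. Then it has the same law as an array

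$$\Psi_r\Big(\big(V_{\{i_j:j\in I\}}\big)_{\emptyset\ne I\subseteq\{1,\dots,r\}}\Big),\qquad\text{indexed by }(i_1,\dots,i_r),$$

where the $\Psi_r$ are measurable and the $V_B$, indexed by finite non-empty sets $B$, are independent and uniform.

**Lemma A.2.** *For every sequence $M_m\in\mathcal M(H)$ there are a subsequence and a twin model $\tilde M$ on $H$ such that $\mathbb E^T_{M_m}g\to\mathbb E^T_{\tilde M}g$ along the subsequence, for all $T$ and $g$.*

*Proof.* By the Arzelà–Ascoli theorem, $\mathcal Q$ is compact in $C[0,1]$. Let $\xi_1,\xi_2,\dots$ be independent and uniform, and let $d_v$ be the number of parents of a node in component $v$. Form the array with entries

$$\xi_i\in[0,1],\qquad q^m_v(\cdot\mid\xi_{i_1},\dots,\xi_{i_{d_v}})\in\mathcal Q .$$

It takes values in a compact metrizable product space, so it converges in law along a subsequence. Mechanisms with $d_v=0$ are deterministic and converge in $\mathcal Q$. The invariance and independence properties pass to the limit, so the limit has the representation above.

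In that representation $\xi_i$ is uniform and is a function of $V_{\{i\}}$. Using the conditional law of $V_{\{i\}}$ given $\xi_i$, we may instead take $V_{\{i\}}$ to be a fixed measurable function of $\xi_i$ and an independent uniform $V_i'$.

Now identify the positive integers with the nodes. Let $U_w$ consist of $V'_w$ and of those $V_B$ for which $|B|\ge2$, $B$ lies in some parent set, and $w$ is the last node of $B$. This is a finite list whose form is invariant under time shifts, and it can be coded as one uniform variable. The $U_w$ and the $\xi_w$ are all independent.

For a node $c$ in component $v$, take the limiting entry for $v$ indexed by the ordered parents of $c$. It is a time-invariant function $\tilde q_c$ of $(\xi_w,U_w)_{w\in\mathrm{pa}(c)}$. These functions define a twin model $\tilde M$. For a fixed window,

$$\int g\,Q^{M_m}_{W\setminus T}=\mathbb E\Big[g(\xi)\prod_{c\in W\setminus T}q_c^m(\xi_c\mid\xi_{\mathrm{pa}(c)})\Big].$$

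Evaluation is continuous on $\mathcal Q\times[0,1]$, so the integrand is a bounded continuous function of the array. The right side therefore converges to $\int g\,Q^{\tilde M}_{W\setminus T}$. Let $L\to\infty$. ∎

### A.3 Proof of Lemma 2.1

Suppose that a model in $\mathcal M(K)$ with mechanisms $q$ has the same law as a twin model on a graph $H$. Let $Q_S$ refer to the twin model. For a node $c\in W$ at time $-L+\ell$, call $S\subseteq W$ *good for $c$* if $c$ is its last node and

$$|Q_S-q_c\,Q_{S\setminus c}|\le C\rho^{\ell}\,Q_{S\setminus c}\quad\text{almost everywhere.}\tag{4}$$

Here $C$ and $\rho$ are fixed by part 1 of the next lemma. Parts 2 and 3 do not enlarge the error, so they can be applied any number of times.

**Lemma A.3.**

1. *The set $W_{\le c}$ of all nodes of $W$ up to $c$ is good.*
2. *Suppose $S$ is good, $w\in S\setminus c$ has no $H$-child in $S$, and $q_c$ does not depend on $x_w$. Then $S\setminus w$ is good.*
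3. *A set with last node $c$ is good if and only if its linked component containing $c$ is good.*

*Proof.* For part 1, let $S=W_{\le c}$. In the stationary process, $q_c$ is the conditional density of $X_c$ given the earlier variables in $W_0\cup S$. Computed in the twin model, this density is the average of $\tilde q_c$ under the law on twins proportional to

$$\pi_0(x_{W_0},u_{W_0})\prod_{c'\in S\setminus c}\tilde q_{c'},$$

where $\pi_0$ is the stationary density of $(X,U)$ on $W_0$. The ratio $Q_S/Q_{S\setminus c}$ is the same average with $\pi_0$ replaced by one.

We compare the two by the standard forgetting argument [24]. Fix $x$, and cut the twins into blocks $u^0,u^1,\dots$ of $\tau$ slices, starting with $W_0$. The product has the form $\prod_j\phi_j(u^{j-1},u^j)$ with $\kappa^{-p\tau}\le\phi_j\le\kappa^{p\tau}$. Both laws are therefore Markov chains with the same transitions, proportional to $\phi_j(u^{j-1},u^j)\beta_j(u^j)$. Here $\beta_j$ is the integral of the later factors. Each transition dominates $\kappa^{-2p\tau}$ times the probability density proportional to $\beta_j$. So the total variation distance between the chains contracts geometrically. The function $\tilde q_c$ is bounded and reads only the last two blocks, which proves (4).

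For part 2, the variable $x_w$ occurs in $Q_S$ and $Q_{S\setminus c}$ only through the factor $\tilde q_w$. That factor integrates to one. Integrate (4) over $x_w$.

For part 3, let $S'$ be the component and $S''=S\setminus S'$. These sets read disjoint twins. Hence $Q_S=Q_{S'}Q_{S''}$ and $Q_{S\setminus c}=Q_{S'\setminus c}Q_{S''}$, with $Q_{S''}>0$. ∎

**Suppose $e$ has no hedge.** Let $H=K-e$, let $b$ be at time zero, and suppose $M\in\mathcal M(K)$ has the law of a twin model on $H$. Starting from $S=W_{\le b}$, repeat the following steps until neither changes $S$:

- delete a node other than $a,b$ that has no $H$-child in $S$;
- keep only the linked component of $b$.

A node deleted in the first step is not a $K$-parent of $b$. So Lemma A.3 shows that the final set $F$ is good for $b$. This set is finite and linked, and it satisfies condition 1 of Definition 2.2. It must therefore violate condition 2.

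Consequently $Q_F/Q_{F\setminus b}$ does not involve $x_a$. By (4), changing $x_a$ changes $q_b$ by at most $2C\rho^L$, almost everywhere. Letting $L\to\infty$ shows that $e$ is absent from $M$.

**Suppose $e$ has a hedge $F$.** We use two devices.

*Keys.* Orient a spanning tree of the sibling relation on $F$. For each tree edge, extract a uniform variable from the twin of a common parent of its endpoints. Let $\zeta_c$ be the sum of these variables over tree edges leaving $c$, minus their sum over tree edges entering $c$. Node $c$ can read $\zeta_c$, and for $\sigma\in\mathbb Z^F$,

$$\mathbb E\exp\Big(2\pi i\sum_{c\in F}\sigma_c\zeta_c\Big)=\mathbf 1\{\sigma\text{ is constant}\}.\tag{5}$$

A twin can be split into independent uniform coordinates. Using one coordinate for each tree edge makes the keys of different time shifts of $F$ independent.

*Products of sinusoids.* Consider factors $1+\varepsilon_j\cos2\pi(\lambda_jy+\vartheta_j)$, where the $\lambda_j$ are distinct powers of two and the phases $\vartheta_j$ do not depend on $y$. Their product integrates to one over $y\in[0,1]$, because no non-empty signed sum of the $\lambda_j$ vanishes. The product lies in $\mathcal Q$ if $\sum_j|\varepsilon_j|\lambda_j$ is small enough. This also holds for infinite products.

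For each $c\in F\setminus\{a,b\}$ choose an $H$-child $c^+\in F$. If $a\notin F$, also choose an $H$-child $a^+\in F$, and put $\lambda_a=1$. Give the nodes of $F$ distinct powers of two $\lambda_c$, and define

$$\Theta_c=\lambda_cx_c-\sum_{w:\,w^+=c}\lambda_wx_w+\zeta_c,\qquad c\in F.\tag{6}$$

Assign the factor $1+\varepsilon\cos2\pi\Theta_c$ to node $c$, and do the same for every time shift of $F$. Let the mechanism of each node be the product of the factors assigned to it. For small $\varepsilon$ this is a twin model on $H$.

The phases telescope: $\sum_c\Theta_c=\lambda_bx_b\pm\lambda_ax_a$, with the plus sign when $a\in F$. Expanding the cosines and using (5) gives

$$\mathbb E_U\prod_{c\in F}(1+\varepsilon\cos2\pi\Theta_c)=1+\eta\cos2\pi(\lambda_bx_b\pm\lambda_ax_a),\qquad \eta=2(\varepsilon/2)^{|F|}.\tag{7}$$

By (5), the product over any proper subset of $F$ has mean one. Thus $Q_W$ is the product of the factors (7) over those shifts of $F$ that lie in $W$.

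The last node of $F$ is $b$. So, apart from boundedly many initial slices, $Q_W$ is the density of the ordinary model in which $b$ and its shifts have mechanism (7) and all other mechanisms are uniform. By (Mixing), the two models have the same stationary law. The ordinary model is smooth, and its only present edge is $e$. ∎

### A.4 Proof of Theorem 2.2

If $e$ has no hedge, Lemma 2.1 and the test (3) give statement 2. Taking $\alpha=n^{-1/4}$ gives statement 3. If $e$ has a hedge, the model just constructed and Theorem 2.1 give the final assertion, so statement 2 fails.

It remains to show that statement 3 then fails. Suppose $\varphi_n$ is consistent, where $\varphi_n=1$ declares $e$ present. We build models $M_i\in\mathcal M(K-e)$, starting from the model $M_0$ with uniform mechanisms.

Given $M_{i-1}$, multiply its mechanisms by the factors of A.3, using new frequencies and a small amplitude $\varepsilon_i$. The old factors do not involve twins. So the calculation in A.3 shows that this twin model has the law of an ordinary model $M_i'\in\mathcal M(K)$. That model is obtained from $M_{i-1}$ by multiplying the mechanism of $b$ by (7), and $e$ is present in it.

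By consistency, there is $n_i>n_{i-1}$ with $\mathbb E_{M_i'}\varphi_{n_i}>3/4$. By Lemma A.1, we can replace the twins by fixed cell labels to obtain $M_i\in\mathcal M(K-e)$ with $\mathbb E_{M_i}\varphi_{n_i}>3/4$.

By A.1, for fixed $n$ the law of the sample is continuous in total variation under uniform convergence of mechanisms. Choose each new amplitude so small that:

- the infinite products converge uniformly to mechanisms in $\mathcal Q$, defining $M_\infty\in\mathcal M(K-e)$;
- for each $i$, all steps after the $i$th together change the law of $n_i$ observations by less than $1/4$.

Then $\mathbb E_{M_\infty}\varphi_{n_i}>1/2$ for all $i$, although $e$ is absent from $M_\infty$. This contradicts consistency. ∎

### A.5 Proof of Theorem 4.1

**Upper bound.** The kernels $h_j-h_{j-1}$ define mutually orthogonal projections $\Pi_j$ on $L^2(\mathbb R)$. Hence $k_J$ defines an orthogonal projection $\Pi$ on $L^2(\mathbb R^{p-1})$, and

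$$\int k_J(z,z')^2\,dz'=k_J(z,z)\le C2^J(J+1)^{p-2}=:N_J .$$

Each conditional density $q$ satisfies $q=\sum_j\Pi_jq$ and $\|\Pi_jq\|_\infty\le C2^{-js}$. For a product $\mathbf q$ of $p-1$ such densities, it follows that

$$\|\mathbf q-\Pi\mathbf q\|_\infty\le C\sum_{j_1+\dots+j_{p-1}>J}2^{-s(j_1+\dots+j_{p-1})}\le C2^{-sJ}(J+1)^{p-2}=:B_J .$$

Since there are no concurrent effects,

$$\pi(a,z)=\mathbb E\Big[q_u(a\mid\mathbf X_{t-1})\prod_{r\ne u}q_r(z_r\mid\mathbf X_{t-1})\Big].$$

With $\Pi$ acting on $z$, we obtain for every $z$

$$\pi(z)\le\kappa^{p-1},\qquad\int|\pi(a,z)-\Pi\pi(a,z)|\,da\le B_J.\tag{8}$$

Fix $\xi$, write $G=G_\xi$, and let $O,O'$ be independent stationary triples. By (8),

$$|\mathbb EG-\psi(\xi)|\le B_J,\qquad |\mathbb E[G\mid O]|\le C,\qquad \mathbb EG^2\le CN_J .$$

Also $\mathbb E[G\mid O']=(\Pi f_{A'})(Z')$, where

$$f_{a'}(z)=\pi(z)\,\mathbb E[\chi_\xi(A,z,Y)-\chi_\xi(a',z,Y)\mid Z=z].$$

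As $a'$ varies, $f_{a'}$ is one of only two functions, each with squared $L^2$ norm at most $\int\pi(z)^2dz\le\kappa^{p-1}$. Since $\Pi$ is a contraction and the density of $Z'$ is bounded, $\mathbb E[G\mid O']$ has second moment at most $C$.

The maximal correlation coefficient is at most twice the square root of the $\phi$-mixing coefficient [23]. Together with (Mixing), this shows that the average of any centred $f(O_t)$ over a third of the sample has variance at most $C\,\mathbb Ef^2/n$.

First suppose the two thirds are independent. Write

$$G=\mathbb EG+G_1(O)+G_2(O')+G_{12}(O,O'),$$

where each of the last three terms is centred in each of its arguments. Apply the variance bound once to $G_1$ and to $G_2$, and successively in both arguments to $G_{12}$. This gives

$$\mathbb E(\hat\psi(\xi)-\psi(\xi))^2\le C\big(n^{-1}+N_Jn^{-2}+B_J^2\big)\le Cr_n^2 .$$

The actual thirds are within $C\rho^{n}$ of independence in total variation, and $|G|\le N_J$. This adds at most $CN_J^2\rho^n\le C/n$. Integrate over $\xi$ and use $|\hat\Delta-\Delta|\le\|\hat\psi-\psi\|$. The assertions about the test follow from Chebyshev's inequality.

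**Lower bound.** Put $\phi(x)=\cos2\pi x$, and let $\varepsilon$ be a small constant. Mechanisms not specified below are uniform.

Compare the uniform model with the model having $q_v=1+\varepsilon n^{-1/2}\phi(a)\phi(y)$. Their Kullback–Leibler divergence is at most $\varepsilon^2$, and in the second model $\Delta$ is a positive constant times $n^{-1/2}$. Pinsker's inequality settles $s>1/2$.

For $s\le1/2$, let $m=\lceil n^{2/(2s+1)}\rceil\ge n$ and $\delta=\varepsilon m^{-s}$. On each of $m$ equal cells of $[0,1]$, let $\sigma(z)=\pm\sin2\pi mz$, with independent fair signs. Then $|\sigma(z)-\sigma(z')|\le2\pi m^s|z-z'|^s$.

Choose a third component $r$, and now let $z$ denote its value. Let $\zeta$ be a fair sign read from the twin of $(r,t-1)$. Define a twin model on $K-e$ by

$$\tilde q_u(a)=1+\varepsilon\zeta\phi(a),\qquad \tilde q_r(z)=1+\delta\zeta\sigma(z),\qquad \tilde q_v(y\mid z)=1+\varepsilon\phi(y)\sigma(z).$$

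Given $\sigma$, the triples $(X_{u,t},X_{r,t},X_{v,t+1})$ are independent, with density

$$p_\sigma=(1+\varepsilon\delta\phi(a)\sigma(z))(1+\varepsilon\phi(y)\sigma(z)).$$

For the alternative, keep $u$ and $r$ uniform and let

$$q_v(y\mid a,z)=p'_\sigma=1+\varepsilon\phi(y)\sigma(z)+\varepsilon^2\delta\,\phi(y)\phi(a)\sin^2(2\pi mz).$$

All these mechanisms lie in $\mathcal Q$. Under the alternative, the signed density defining $\psi$ is the last term above. Since $\int_0^1\sin^2(2\pi mz)\,dz=1/2$, the quantity $\Delta$ is at least a constant times $\varepsilon^2\delta$.

The sample is a function of $n+1$ triples and of independent uniform variables. Average both laws over $\sigma$. The cells occupied by the values $z$ have the same distribution under both. Given these cells, the groups of triples in different cells are independent.

We have $p_\sigma-p'_\sigma=\varepsilon\delta\phi(a)\sigma(z)$, which has mean zero over the sign. So a cell with at most one triple contributes no divergence. Both $p_\sigma$ and $p_\sigma'$ lie in $[1/2,2]$. For a cell with $j\ge2$ triples, the two mixed densities are at least $2^{-j}$ and differ by at most $j2^j\delta$. Their divergence is then at most $32^j\delta^2$. The total divergence is at most

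$$m\sum_{j\ge2}\frac{1}{j!}\Big(\frac{n+1}{m}\Big)^j32^j\delta^2\le\frac{Cn^2\delta^2}{m}\le C\varepsilon^2 .$$

For small $\varepsilon$ the mixtures are within $1/2$ in total variation. By Theorem 2.1, the rejection probability under each twin model is at most the worst-case type I error. This proves part 2. ∎

### A.6 Proof of Theorem 4.2

**Suppose there is no hedge.** We first show that a twin model $\tilde M$ on $K$ with the same law as $M\in\mathcal M(K)$ also has the same effects.

Fix a window containing $T\cup R$, and let $c\in D\cap W$. Let $F'$ be the linked component of $c$ in $D\cap W_{\le c}$. Starting from $W_{\le c}$, repeatedly delete nodes outside $F'$ that have no child in the current set, and keep only the linked component of $c$. By Lemma A.3, the final set $F\supseteq F'$ is good for $c$.

Every node of $F\setminus F'$ has a child in $F$. As there is no hedge, $F$ does not meet $T$. Each node of $F$ then has a path to $F'$ avoiding $T$, so $F\subseteq D$. Since $F$ is linked, $F=F'$. By part 3 of Lemma A.3, $D\cap W_{\le c}$ is good for $c$.

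Parents of nodes in $D$ lie in $D\cup T$. In the intervened twin model on the window, the variables in $D\cup T$ therefore have density $Q_{D\cap W}$. By (4), from time $-L/2$ onward, their successive conditional densities are uniformly within $C\rho^{L/2}$ of those in the intervened model $M$. Couple the two from that time. The coupling fails with probability tending to zero as $L\to\infty$. By (Mixing), the history at time $-L/2$ is forgotten in the limit. Hence $\theta_g(\tilde M)=\theta_g(M)$.

Let $I_n$ be the smallest closed interval containing all $\theta_g(M')$ with $M'\in\mathcal M(K)$ and $d(\hat P_n,P_{M'})<C_0/(\alpha\sqrt n)$. By (2), it has the required coverage. By Lemma A.2 and the preceding argument, $d(P_{M_m},P_M)\to0$ implies $\theta_g(M_m)\to\theta_g(M)$. So the length of $I_n$ tends to zero in probability.

**Suppose $(F',F)$ is a hedge.** Choose a child $c^+\in F$ for each $c\in F\setminus F'$. Define $\Theta_c$ by (6), and add $1/2$ to one of these phases. For $c\in F'$, let $\Theta'_c=\lambda_cx_c+\zeta'_c$, with independent keys built on $F'$. With $\Phi=\sum_{c\in F'}\lambda_cx_c$, we have

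$$\sum_{c\in F}\Theta_c=\Phi+\tfrac12,\qquad \sum_{c\in F'}\Theta'_c=\Phi .$$

Choose $\varepsilon'>0$ so that $2(\varepsilon'/2)^{|F'|}=2(\varepsilon/2)^{|F|}=\eta$. Assign to $c\in F$ the factor

$$1+\varepsilon\cos2\pi\Theta_c+\mathbf 1\{c\in F'\}\,\varepsilon'\cos2\pi\Theta'_c.\tag{9}$$

As a function of $x_c$, this is one plus a sinusoid of frequency $\lambda_c$. By (5), the mean of the product of these factors over $S\subseteq F$ is

$$1+\eta\,\big(\mathbf 1\{F'\subseteq S\}-\mathbf 1\{S=F\}\big)\cos2\pi\Phi.\tag{10}$$

Thus the factors are invisible when all are present, and become visible when those in $T$ are removed.

Next we carry $\Phi$ to $R$. For each node of $D\setminus R$, choose a successor on a shortest directed path to $R$ within $D$. Let $N$ be the finite set of nodes visited from $F'$, including $F'$, on following successors until $R$ is reached. Give a new power of two $\mu_c$ to each $c\in N$ that is the successor of a node of $N$. Put $\mu_c=0$ for the others, and let $\nu_c=\mu_c+\lambda_c\mathbf 1\{c\in F'\}$. To each $c$ with $\mu_c>0$ assign the factor

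$$1+\varepsilon\cos2\pi\Big(\mu_cx_c-\sum_{w}\nu_wx_w\Big),\tag{11}$$

where $w$ runs over the nodes of $N$ with successor $c$. The sum of $\Phi$ and all the phases in (11) is $\sum_{c\in N\cap R}\nu_cx_c$. Let $g$ be the cosine of $2\pi$ times this sum.

Let $M$ consist of all time shifts of the factors (11). Let $\tilde M$ consist of all time shifts of (9) and (11). For small $\varepsilon$ their mechanisms lie in $\mathcal Q$.

By (10), $Q_W^{\tilde M}=B\,Q_W^M$. Here $B$ is a product of shifts of $1+\eta\cos2\pi\Phi$, arising from copies of $F$ cut by the start of the window. The end of the window contributes nothing, because every node of $F\setminus F'$ precedes a node of $F'$. The function $B$ involves only boundedly many initial slices, so it only changes the initial law. Hence $M$ and $\tilde M$ have the same stationary law.

For large $L$, (10) also gives

$$Q^{\tilde M}_{W\setminus T}=B\,B_T\,Q^M_{W\setminus T},$$

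where $B_T$ is a finite product of shifts of $1+\eta\cos2\pi\Phi$ that includes the unshifted factor. Therefore

$$\theta_g(\tilde M)-\theta_g(M)=\lim_{L\to\infty}\int g\,B\,(B_T-1)\,Q^M_{W\setminus T}.$$

Every function in this product has non-negative Fourier coefficients. Select the positive exponential from the unshifted factor of $B_T$ and from each unshifted factor (11), and the negative exponential from $g$. Their frequencies sum to zero. So

$$\gamma:=\theta_g(\tilde M)-\theta_g(M)\ge\frac\eta4\Big(\frac\varepsilon2\Big)^{|N|}>0 .$$

Finally, let $I_n$ have coverage $1-\alpha$ over $\mathcal M(K)$. Apply this coverage to the models $M_m$ of Lemma A.1 and let $m\to\infty$. Under $P_{\tilde M}=P_M$, the interval then contains a point within $\gamma/2$ of $\theta_g(\tilde M)$ with probability at least $1-\alpha$. It also contains $\theta_g(M)$ with probability at least $1-\alpha$. Its length is therefore at least $\gamma/2$ with probability at least $1-2\alpha$. ∎
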